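\documentclass[aps,prx,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\bKS}{\beta_{\rm KS}}
\newcommand{\TKS}{T_{\rm KS}}
\newcommand{\cKS}{c_{\rm KS}}
\newcommand{\cSA}{c_{\rm SA}}
\newcommand{\sP}{\mathsf P}
\newcommand{\sB}{\mathsf B}
\newcommand{\err}{\mathrm{err}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}

\title{Simulated annealing weakly recovers the planted coloring\\
when the spinodal precedes the glass transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Planted coloring of a sparse random graph is a standard benchmark for Monte Carlo inference. Angelini and Ricci-Tersenghi conjectured that Simulated Annealing (SA) finds the planted signal if and only if the spinodal temperature $\TKS$ of the paramagnet exceeds the dynamical temperature $T_d$. We prove that this condition is sufficient for weak recovery, for any fixed number $q\ge3$ of colors and any fixed mean degree. The algorithm is single-site Metropolis dynamics in continuous time, cooled from infinite temperature over a diverging but subexponential number of sweeps. Its overlap with the signal vanishes as long as $T>\max(\TKS,T_d)$. If $\TKS>T_d$ and the number of sweeps is much larger than the number of vertices, the overlap is bounded away from zero for all but a vanishing fraction of the time spent in any closed temperature interval just below $\TKS$. The conjectured threshold is therefore exact for annealing that stops above $T_d$. We do not prove that further cooling fails. Together with a recent result on tree reconstruction, our theorem shows that SA attains the Kesten--Stigum threshold for weak recovery of a planted $3$-coloring.
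\end{abstract}

\maketitle

\section{Introduction}

Many inference problems on sparse random graphs are believed to have a hard phase, in which the signal is present in the data but no efficient algorithm can extract it. For a planted $q$-coloring in a graph of mean degree $c$, the predicted limit of efficient algorithms is the Kesten--Stigum threshold $\cKS=(q-1)^2$ \cite{KZ,DKMZ}. Above it, linearized Belief Propagation (BP) achieves \emph{weak recovery}, that is, a positive overlap with the signal \cite{AS}.

Monte Carlo methods are much less understood. Angelini and Ricci-Tersenghi \cite{ART} observed that Simulated Annealing (SA) needs $c\gtrsim18$ when $q=5$, whereas $\cKS=16$. They explained this by a competition between two temperatures. Below $\TKS$ the paramagnet is unstable in the direction of the signal, and below $T_d$ glassy states exist. They conjectured that the temperature met first decides the outcome, so that the threshold $\cSA$ of the algorithm is the point where the two lines cross.

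Rigorous work has come close to this question from two sides. For planted problems, Liu, Mohanty, Raghavendra, Rajaraman and Wu \cite{LMRRW} proved that Glauber dynamics weakly recovers two communities when the signal exceeds the Kesten--Stigum bound by a large constant factor. Rajaraman and Wu \cite{RW} located the transition in temperature for the dense spiked Wigner model, under a log-Sobolev inequality for the unplanted system. For unplanted problems, recent samplers reach the reconstruction threshold. Galanis, \v Stefankovi\v c and Zhang \cite{GSZ} treat spin systems on random regular graphs by annealing with block updates, and Wang, Yin, Yu and Zhang \cite{WYYZ} treat random $k$-SAT; see also Ref.~\cite{GZ}. These results follow an equilibrium measure. Here we must follow a paramagnet that may be only metastable, on a graph distinguishable from an unplanted one, and then show that the dynamics leaves it.

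Our results are as follows.
\begin{description}
\item[The conjectured criterion is sufficient]\hfill\\
If $\TKS>T_d$, SA achieves weak recovery on $N$ vertices with any subexponential number of sweeps much larger than $N$. This is the scale reported numerically in Ref.~\cite{ART}.
\item[Recovery begins at the spinodal]\hfill\\
Above $\max(\TKS,T_d)$, slow subexponential annealing has vanishing overlap and the paramagnetic energy. Hence $\cSA$ is the exact threshold for annealing that stops above $T_d$.
\item[Three colors]\hfill\\
Given the three-state reconstruction theorem of Ref.~\cite{OAI}, SA weakly recovers a planted $3$-coloring for every $c>\cKS=4$.
\item[The paramagnet is isolated on Poisson graphs]\hfill\\
Above $T_d$, no other Gibbs state with zero overlap that can be realized on the random graph lies near the paramagnet. This fact takes the place of a mixing estimate.
\end{description}
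Two parts of the conjecture remain open: that SA stays trapped below $T_d$ when $c<\cSA$, and that a positive overlap grows to nearly full recovery on further cooling.

Section~\ref{sec:model} defines the model and the two temperatures, and Sec.~\ref{sec:SA} states the theorem. Section~\ref{sec:static} states three static properties of the paramagnet, from which Sec.~\ref{sec:dyn} derives the theorem. Section~\ref{sec:disc} discusses open questions. The static properties are proved in the appendices.

\section{The planted coloring problem}\label{sec:model}

Fix $q\ge3$, $c>1$ and $\lambda\in[-\frac1{q-1},0)$. The planted colors $s^*_1,\dots,s^*_N$ are independent and uniform in $[q]$. Given them, each pair $ij$ belongs to the edge set $E$ independently with probability
\[
\frac cN\,\omega(s_i^*,s_j^*),\qquad \omega(a,b)=1+\lambda(q\delta_{ab}-1).
\]
Planted coloring is the case $\lambda=-1/(q-1)$, and the other values are its noisy versions. A configuration $s\in[q]^N$ has energy and overlap
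\[
H(s)=\sum_{ij\in E}\delta_{s_is_j},\qquad
Q(s)=\frac{\max_{\sigma\in S_q}\frac1N\sum_i\delta_{s_i^*,\sigma(s_i)}-1/q}{1-1/q}.
\]
The overlap is a continuous function of the joint frequencies $n_{ab}$ of $(s_i^*,s_i)$. When the first marginal is uniform, it vanishes exactly when $n$ is a product. Indeed, the sums $\sum_an_{a\sigma(a)}$ average to $1/q$, so $Q=0$ makes them all equal. Then $n_{ab}$ is a function of $a$ plus a function of $b$, and the first function must be constant.

At inverse temperature $\beta=1/T$ put
\[
\theta=\theta(\beta)=\frac{1-e^{-\beta}}{q-1+e^{-\beta}},\qquad
\psi_\beta(a,b)=1-\theta(q\delta_{ab}-1)\propto e^{-\beta\delta_{ab}},\qquad
p(\beta)=\frac{e^{-\beta}}{q-1+e^{-\beta}} .
\]
The planted graph converges locally to a Poisson$(c)$ Galton--Watson tree with root $o$, on which $s^*$ is broadcast with kernel $\omega/q$. The \emph{paramagnet} $\sP_\beta$ is the law obtained by broadcasting a second, independent coloring $s$ with kernel $\psi_\beta/q$. Under $\sP_\beta$ an edge is monochromatic in $s$ with probability $p(\beta)$.

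The spinodal $\bKS=1/\TKS$ solves $c|\lambda|\theta(\bKS)=1$, and $\bKS=\infty$ if there is no solution. For planted coloring with $c>\cKS$ this gives $e^{-\bKS}=[c-(q-1)^2]/(c+q-1)$, as in Refs.~\cite{KZ,ART}.

The dynamical temperature is the tree reconstruction threshold \cite{MM}, which is the quantity that Ref.~\cite{ART} computes by planting at positive temperature. Non-reconstruction holds at $\beta$ if, under $\sP_\beta$, the law of $s_o$ given the tree and the colors $s$ at depth $R$ tends to the uniform law as $R\to\infty$. We let $\beta_d=1/T_d\in(0,\infty]$ be the largest value such that non-reconstruction holds on $[0,\beta_d)$. The Kesten--Stigum bound \cite{KS} says that reconstruction holds when $c\theta^2>1$. Hence
\begin{equation}\label{eq:KS}
c\,\theta(\beta)^2<1\qquad\text{for }\beta<\beta_d .
\end{equation}

Define $\cSA=\inf\{c:\bKS(c)<\beta_d(c)\}$. The inequality $\bKS<\beta_d$ holds for every $c>\cSA$. To see this, let $c'>c$. The broadcast with parameters $(c',\theta c/c')$ is obtained by opening each edge with probability $c/c'$, using the parameter $\theta$ on open edges, and drawing fresh colors across closed ones. Revealing the open edges reduces it to the broadcast $(c,\theta)$. So $c\,\theta(\beta_d(c))$ is nondecreasing in $c$. Appendix~\ref{app:BP} shows that $\cSA$ is finite.

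\section{Simulated Annealing and its algorithmic threshold}\label{sec:SA}

The process $X_t$ starts from a uniformly random configuration. At rate one, each vertex proposes a uniformly random color, which is accepted with probability $\min(1,e^{-\beta_t\Delta H})$. One unit of time is thus one sweep. The schedule is $\beta_t=\Lambda(\varepsilon t)$, where $\Lambda$ is a fixed unbounded $C^1$ function with $\Lambda(0)=0$ and $\Lambda'>0$. The cooling rate $\varepsilon=\varepsilon_N$ always satisfies
\begin{equation}\label{eq:rate}
\varepsilon\to0,\qquad \log(1/\varepsilon)=o(N).
\end{equation}
Reference~\cite{ART} uses a fixed number of edges, discrete sweeps and a high finite starting temperature. We work with independent edges, continuous time and $\beta_0=0$.

\begin{theorem}\label{thm}
Fix $q,c,\lambda,\Lambda$ and assume \eqref{eq:rate}.

(a) For every $\beta_1<\min(\bKS,\beta_d)$,
\[
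\sup_{t:\,\beta_t\le\beta_1}\Big(Q(X_t)+\Big|\frac{H(X_t)}N-\frac c2\,p(\beta_t)\Big|\Big)\longrightarrow0\quad\text{in probability}.
\]

(b) Suppose that $\bKS<\beta_d$ and $N\varepsilon\to0$. There is $\beta_2\in(\bKS,\beta_d)$ such that for every $\beta_1\in(\bKS,\beta_2)$ there is $\delta>0$ with the following property. The fraction of the time interval $\{t:\beta_1\le\beta_t\le\beta_2\}$ during which $Q(X_t)\le\delta$ tends to zero in probability. Here $\beta_2$ depends only on $(q,c,\lambda)$, and $\delta$ only on these and on $\beta_1$.
\end{theorem}

\begin{corollary}
Assume \eqref{eq:rate} and $N\varepsilon\to0$. If $c>\cSA$, then SA stopped at a uniformly random time of the interval in (b) has overlap at least $\delta$ with probability $1-o(1)$. It uses $O(N/\varepsilon)$ single-site proposals and stays above $T_d$. If $c<\cSA$, then SA stopped at any fixed temperature above $T_d$ has overlap $o(1)$ throughout its run, in probability.
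\end{corollary}

Known results locate $\cSA$ for planted coloring. They are not used in the proof of Theorem~\ref{thm}.

For $q=3$, the preprint \cite{OAI} proves that reconstruction on the Poisson tree holds exactly when $c\theta^2>1$. This gives $\cSA=\cKS=4$.

For general $q$, weak recovery is information-theoretically possible in the block model with $\lambda=-\theta$ when \cite{BMNN}
\[
c\,\big[(1-(q-1)\theta)\log(1-(q-1)\theta)+(q-1)(1+\theta)\log(1+\theta)\big]>2q\log q ,
\]
and this implies tree reconstruction \cite{MSS}. Inserting $\theta=(q-1)/c$ shows that $\cSA>\cKS$ for $q\ge5$, and that $\cSA\ge(1-o(1))q^3/(4\log q)$ for large $q$.

\section{Static properties of the paramagnet}\label{sec:static}

A \emph{local function} of radius $R$ assigns to a vertex $i$ a number $f_i$ that depends only on the ball of radius $R$ around $i$, with its colors $(s^*,s)$ and the degrees of its vertices. We require it to vanish unless all these degrees are at most some constant. Changing one color or one edge then changes $\sum_if_i$ by $O(1)$.

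Let $\mathsf L(s)$ be the law of the colored graph seen from a uniformly random vertex. Enumerate the indicators $f^{(1)},f^{(2)},\dots$ of all such decorated balls, with radii $R_k$, and set
\[
D(\sP,\sP')=\sum_k2^{-k}\,|\sP f^{(k)}-\sP'f^{(k)}|,\qquad D_\beta(s)=D(\mathsf L(s),\sP_\beta).
\]
This distance metrizes local weak convergence. Changing one color moves $\mathsf L(s)$ by $o(1)$.

Let $\Pi_R$ average a function over the colors at distance less than $R$ from the root, using their conditional Gibbs law at $\beta$ given all other colors. Define
\[
\err_\beta(\sP)=\sum_k2^{-k}\max_{R\le R_k}\big|\sP(f^{(k)}-\Pi_Rf^{(k)})\big|,\qquad \err_\beta(s)=\err_\beta(\mathsf L(s)).
\]
This is continuous in $(\beta,\sP)$. It vanishes exactly when the law of $s$, given the graph and $s^*$, is almost surely a Gibbs measure.

The first property concerns the normalized Boltzmann weight
\[
w_\beta(s)=q^{-N}\prod_{ij\in E}\psi_\beta(s_i,s_j).
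\]

\begin{proposition}[Large deviations]\label{p:ld}
For all $\bar\beta<\infty$ and $r>0$ there are $\delta,\kappa>0$ such that, with probability $1-o(1)$,
\[
\sum_{s:\ D_\beta(s)\ge r,\ Q(s)\le\delta}w_\beta(s)\le e^{-\kappa N}\qquad\text{for all }\beta\le\bar\beta .
\]
If $\bar\beta<\bKS$, then $\delta$ can be chosen independently of $r$.
\end{proposition}

The randomness of the instance enters only through the following countable list of events, each of probability $1-o(1)$.
\begin{itemize}
\item[(T1)] For each ball with planted colors and each integer $m$, the frequency of the ball is within $1/m$ of its limit, and $|E|/N$ is within $1/m$ of $c/2$.
\item[(T2)] For each integer $m\ge1$, every nonempty set of $k\le e^{-C_0m}N$ vertices spans fewer than $(1+\frac1{3m})k$ edges. Here $C_0=C_0(c)$.
\item[(T3)] The bounds of Proposition~\ref{p:ld}, for rational $\bar\beta$ and $r$.
\item[(T4)] The first moment bounds \eqref{eq:T4} of Appendix~\ref{app:iso}.
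\end{itemize}
For (T2), the expected number of offending sets of size $k$ is at most $[e(ec)^2(k/N)^{1/(3m)}]^k$, and these terms sum to $o(1)$ when $C_0$ is large.

Call a sequence of instances of growing size \emph{typical} if each listed event holds eventually. Every sequence of sizes has a subsequence along which the instances are almost surely typical. It therefore suffices to prove Theorem~\ref{thm} for deterministic typical sequences. By (T1), their degrees are uniformly integrable.

A \emph{limit law} is a local weak limit of a typical sequence carrying arbitrary additional labels, such as a coloring $s$ or vectors on directed edges. By a diagonal argument, a weak limit of limit laws is a limit law.

\begin{proposition}[Isolation]\label{p:iso}
Let $\bar\beta<\beta_d$. There is $r_0>0$ such that, for every $\beta\le\bar\beta$, any limit law $\sP$ with $\err_\beta(\sP)=0$, $Q(\sP)=0$ and $D(\sP,\sP_\beta)\le r_0$ equals $\sP_\beta$. If also $\bar\beta<\bKS$, the hypothesis on $Q$ can be dropped.
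\end{proposition}

Compactness gives a version for finite $N$. For every $r'>0$ there are $\zeta,\delta'>0$ such that, along any typical sequence, for large $N$, all $\beta\le\bar\beta$ and all $s$,
\begin{equation}\label{eq:iso}
D_\beta(s)\le r_0,\quad \err_\beta(s)\le\zeta,\quad Q(s)\le\delta'
\qquad\Longrightarrow\qquad D_\beta(s)<r'.
\end{equation}
Otherwise a diagonal sequence of counterexamples with $\zeta,\delta'\to0$ would have a subsequential limit contradicting the proposition. Again the hypothesis on $Q$ is unnecessary when $\bar\beta<\bKS$.

The last property expresses the spinodal in terms of local functions. If the root sum below were extended to all vertices of a finite graph at equilibrium, it would be a variance and could not be negative.

\begin{proposition}[Instability]\label{p:inst}
Suppose $\bKS<\beta_d$. There is $\eta_0>0$ such that for every $\beta\in(\bKS,\bKS+\eta_0]$ there is a local function $f$, of some radius $R$, for which $\xi=f-\Pi_Rf$ satisfies
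\[
\sP_\beta\Big[\sum_{v:\ \dist(o,v)<2R}\xi_o\xi_v\Big]<0 .
\]
\end{proposition}

\section{From the statics to the dynamics}\label{sec:dyn}

Fix a typical sequence and write $D_t=D_{\beta_t}(X_t)$ and $Q_t=Q(X_t)$. All temperatures below satisfy $\beta\le\bar\beta<\infty$, so the run lasts $O(1/\varepsilon)$ sweeps. The letter $C$ denotes constants independent of $N$.

\subsection{The work done on the system}

The work in excess of its paramagnetic value is
\[
W_t=\int_0^t\dot\beta_u\,\big[H(X_u)-|E|\,p(\beta_u)\big]\,du .
\]

\begin{lemma}\label{l:work}
Let $\beta'<\bar\beta$ and $r>0$, and take $\delta,\kappa$ from Proposition~\ref{p:ld} at radius $r/2$. With probability $1-o(1)$ there is no time with $\beta_t\le\beta'$ at which $D_t\ge r$, $Q_t\le\delta$ and $W_t\le\kappa N/2$.
\end{lemma}

\begin{proof}
We use Jarzynski's identity \cite{J}, which also underlies the sampler of Ref.~\cite{GSZ}:
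\[
\E\big[e^{-W_t}\mathbf 1\{X_t=s\}\big]=w_{\beta_t}(s).
\]
It holds because both sides solve the same linear differential equation with the same initial value. Indeed, $w_\beta$ is stationary at fixed $\beta$, and $\partial_\beta\log w_\beta=-(H-|E|p(\beta))$. So at each fixed time the event
\[
\{D_t\ge r/2,\ Q_t\le\delta,\ W_t\le\kappa N/2+1\}
\]
has probability at most $e^{1-\kappa N/2}$.

After the first time described in the lemma, no proposal occurs for a duration $1/N$ with probability $e^{-1}$. In that case the displayed event holds throughout this duration. Integrating over time bounds the probability in question by $CN\varepsilon^{-1}e^{-\kappa N/2}=o(1)$.
\end{proof}

\subsection{Entropy production}

Let $\pi_\beta\propto e^{-\beta H}$, and let $\mathcal E_\beta(g)$ be the Dirichlet form of the Metropolis generator. Let $\nu_t$ be the law of $X_t$, and put $g_t=\sqrt{\nu_t/\pi_{\beta_t}}$. Differentiating the relative entropy and using $(x-y)\log(x/y)\ge4(\sqrt x-\sqrt y)^2$ gives
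\[
\frac d{dt}\mathrm{KL}(\nu_t\|\pi_{\beta_t})\le-4\mathcal E_{\beta_t}(g_t)+\dot\beta_t|E| .
\]
Since $\nu_0=\pi_0$, we obtain
\begin{equation}\label{eq:ent}
\int\mathcal E_{\beta_t}(g_t)\,dt\le CN .
\end{equation}
Deducing local equilibrium from such a bound goes back to Holley \cite{Ho} and is the basis of Ref.~\cite{LMRRW}. The next inequality also detects saddle points.

\begin{lemma}\label{l:var}
Let $f$ be a local function of radius $R'$, let $R\le R'$, and put
\[
\xi=f-\Pi_Rf,\qquad \Xi=\sum_i\xi_i,\qquad \Gamma=\sum_{\dist(i,j)<2R'}\xi_i\xi_j .
\]
For all $\beta\le\bar\beta$ and all real functions $g$,
\[
\pi_\beta\big[g^2(\Xi^2-2\Gamma)\big]\le CN\mathcal E_\beta(g)+\pi_\beta[g^2].
\]
\end{lemma}

\begin{proof}
Restrict all sums to vertices satisfying the degree condition of $f$. Write $\Pi^i$ and $\mathrm{Var}^i$ for the mean and variance under resampling around $i$. We have $\Xi^2=\Gamma+\sum_i\xi_i\Xi^{(i)}$, where $\Xi^{(i)}$ is the sum of $\xi_j$ over $\dist(i,j)\ge2R'$. This sum does not depend on the colors resampled around $i$, and $|\Xi^{(i)}|\le|\Xi|+C$.

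Since $\Pi^i\xi_i=0$,
\[
|\Pi^i(g^2\xi_i)|=\big|\Pi^i\big[(g^2-(\Pi^ig)^2)\xi_i\big]\big|\le C\sqrt{\mathrm{Var}^i(g)\,\Pi^i(g^2)} .
\]
The resampled balls have bounded size and degrees, so the dynamics inside each has a spectral gap bounded below. Each vertex lies in boundedly many of them. Hence $\sum_i\pi_\beta[\mathrm{Var}^ig]\le C\mathcal E_\beta(g)$. By Cauchy--Schwarz,
\[
\pi_\beta[g^2(\Xi^2-\Gamma)]\le C\sqrt{N\mathcal E_\beta(g)\,\pi_\beta[g^2(\Xi^2+1)]}
\le\tfrac12\pi_\beta[g^2(\Xi^2+1)]+C'N\mathcal E_\beta(g).\qedhere
\]
\end{proof}

\begin{lemma}\label{l:occ}
(i) For every $\zeta>0$, the expected time with $\err_{\beta_t}(X_t)>\zeta$ is $o(1/\varepsilon)$.

(ii) Suppose $\bKS<\beta_d$ and $N\varepsilon\to0$, and let $J\subset(\bKS,\bKS+\eta_0]$ be a compact interval. There is $r'>0$ such that the expected time with $\beta_t\in J$ and $D_t<r'$ is $o(1/\varepsilon)$.
\end{lemma}

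\begin{proof}
(i) Since $|\Gamma|\le CN$, Lemma~\ref{l:var} gives $\nu_t[(\Xi/N)^2]\le C(1+\mathcal E_{\beta_t}(g_t))/N$. By \eqref{eq:ent}, the time average of this is $O(1/N+\varepsilon)$. Apply this to each term of $\err_\beta$.

(ii) Fix $\gamma>0$. Let $\chi\in[0,1]$ be a Lipschitz function of $\Gamma/N$ that equals $1$ below $-2\gamma$ and $0$ above $-\gamma$. One move changes $\chi$ by $O(1/N)$ and the total jump rate is at most $N$. Therefore $\mathcal E_{\beta_t}(g_t\chi)\le2\mathcal E_{\beta_t}(g_t)+C/N$. Lemma~\ref{l:var} applied to $g_t\chi$ gives
\[
\nu_t(\Gamma\le-2\gamma N)\le C\big(\mathcal E_{\beta_t}(g_t)+1/N\big).
\]
So the expected time with $\Gamma\le-2\gamma N$ is $O(N+1/(N\varepsilon))=o(1/\varepsilon)$.

The quantity $\Gamma/N$ is a continuous function of $(\beta,\mathsf L(s))$. By Proposition~\ref{p:inst} and compactness of $J$, there are finitely many local functions and constants $\gamma,r'>0$ such that, whenever $\beta\in J$ and $D_\beta(s)<r'$, one of these functions has $\Gamma\le-2\gamma N$.
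\end{proof}

\subsection{Proof of Theorem~\ref{thm}}

(a) Choose $\beta_1<\bar\beta<\min(\bKS,\beta_d)$. Then $\delta$ in Proposition~\ref{p:ld} does not depend on the radius. Take any $r\le r_0$ so small that $D_\beta(s)\le2r$ implies $Q(s)\le\delta$. Let $t^*$ be the first time at which $D_t\ge r$ or $\beta_t=\beta_1$. The law of large numbers gives $D_0=o(1)$. Jumps of $D_t$ are $o(1)$, so $Q_{t^*}\le\delta$ with high probability.

By \eqref{eq:iso} and Lemma~\ref{l:occ}(i), for every $r'>0$ we have $D_t<r'$ at all times before $t^*$ outside a set of expected measure $o(1/\varepsilon)$. When $D_t<r'$ and $N$ is large, $|H(X_t)-|E|p(\beta_t)|/N$ is at most a quantity that vanishes with $r'$, because degrees are uniformly integrable. Thus $W_{t^*}=o(N)$ in probability.

Lemma~\ref{l:work} now rules out $D_{t^*}\ge r$. Since $r$ was arbitrarily small, $\sup_{\beta_t\le\beta_1}D_t\to0$ in probability. This proves (a), and it also shows that $W_t=o(N)$ up to $\beta_1$.

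(b) Choose $\bar\beta\in(\bKS,\beta_d)$. Take $r_0$ from Proposition~\ref{p:iso}, and let $\delta_0,\kappa$ be the constants of Lemma~\ref{l:work} for $r=r_0$. Choose
\[
0<\eta<\min\big(\eta_0,\ \bKS,\ \bar\beta-\bKS,\ \kappa/(4c)\big),\qquad \beta_2=\bKS+\eta .
\]
By (a), the excess work up to $\bKS-\eta$ is $o(N)$. From there to $\beta_2$ it is at most $2\eta|E|$, whatever the process does. Hence $W_t\le\kappa N/2$ up to $\beta_2$ with high probability. By Lemma~\ref{l:work}, $Q_t\le\delta_0$ then implies $D_t<r_0$ at all these times.

Take $r'$ from Lemma~\ref{l:occ}(ii) with $J=[\beta_1,\beta_2]$, take $\zeta,\delta'$ from \eqref{eq:iso}, and set $\delta=\min(\delta_0,\delta')$. If $\beta_t\in J$ and $Q_t\le\delta$, then \eqref{eq:iso} shows that $\err_{\beta_t}(X_t)>\zeta$ or $D_t<r'$. By Lemma~\ref{l:occ}, both occur during a vanishing fraction of the interval. \qed

\section{Discussion and perspectives}\label{sec:disc}

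The two temperatures of Ref.~\cite{ART} have separate roles in the proof. Above $T_d$ the paramagnet is isolated, so slow cooling does no extensive excess work and the system cannot reach other states with small overlap. Just below $\TKS$, staying in the paramagnet produces entropy at a rate bounded away from zero, while the total entropy production is $O(N)$. Only states correlated with the signal remain. This also explains why a number of sweeps much larger than $N$ suffices. We do not claim that it is necessary.

The constants $\beta_2$ and $\delta$ come from compactness and are not explicit. In particular, we do not establish the discontinuous jump seen numerically for $q=5$.

The main open question is the behavior below $T_d$ when $c<\cSA$. Proving failure there seems to require a bound on the response of an aging system to the planted signal. Replicated annealing is a second open case. The lemmas of Sec.~\ref{sec:dyn} use little beyond reversibility and bounded local interactions. However, the paramagnet of coupled replicas is inhomogeneous on a Poisson graph, so the three static propositions would need new proofs.

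\appendix

\section{Large deviations around the paramagnet}\label{app:ld}

We prove Proposition~\ref{p:ld}. Condition on $s^*$, whose classes have sizes $N/q+o(N)$. Write the joint frequencies of $(s^*,s)$ as
\[
q^2n_{ab}=1+v_b+y_{ab}+o(1),
\]
where $v$ has zero sum and $y$ has zero row and column sums. Let $\|\cdot\|^2$ denote the mean square of the entries. By Sec.~\ref{sec:model}, a small overlap forces $\|y\|$ to be small.

Independence of the edges and $1+x\le e^x$ show that the expected total weight of the configurations with frequencies $n$ is at most $e^{N\Phi(n)+o(N)}$, where
\[
\Phi(n)=-\mathrm{KL}(n\|\mathrm{unif})-\frac{c\theta}2\big(\|v\|^2+\lambda\|y\|^2\big).
\]

Fix $s$ and tilt the law of the graph by $w_\beta(s)$. The edges remain independent, with probabilities $(1+o(1))c\,\omega\psi_\beta/N$. For uniform $n$ the local limit of this graph is $\sP_\beta$, and the limit is continuous in $n$.

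The distance $D_\beta$ is determined up to $r/4$ by finitely many local functions. For each of them, the edge-exposure martingale of $\sum_if_i$ has bounded increments and total conditional variance $O(N)$. Freedman's inequality \cite{F} therefore gives $\kappa_1>0$ and a neighborhood $U$ of the uniform matrix such that, for $n\in U$, the tilted probability of $D_\beta(s)\ge r/2$ is at most $e^{-\kappa_1N}$.

Choose $\delta$ so small that $Q\le\delta$ implies $\Phi\le\kappa_1/2$ on $U$ and $\Phi\le-\kappa_2<0$ outside $U$. There are polynomially many matrices $n$, so Markov's inequality gives the bound at each fixed $\beta$, at radius $r/2$, with exponentially small failure probability. A grid of mesh $1/N$ gives all $\beta\le\bar\beta$, since $|\partial_\beta\log w_\beta|\le|E|$.

Finally suppose $c|\lambda|\theta(\bar\beta)<1$. Near the uniform matrix, $\mathrm{KL}(n\|\mathrm{unif})\sim\frac12(\|v\|^2+\|y\|^2)$. Hence there is a fixed $\delta$ for which $\Phi(n)<0$ for all $\beta\le\bar\beta$ and every nonuniform $n$ with $Q\le\delta$. This $\delta$ works for every $r$. \qed

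\section{Belief Propagation on the limiting tree}\label{app:BP}

From now on fix $0<\bar\beta<\beta_d$. Put $\bar\theta=\theta(\bar\beta)$ and $\tau=\tanh(\bar\beta/2)$. By \eqref{eq:KS} we can choose $\theta_1>\bar\theta$ and $\rho$ with
\[
\max(\tau,\sqrt c\,\theta_1)<\rho<1 .
\]

For directed edges, $g\to e$ means that $g=(k\to i)$ and $e=(i\to j)$ with $k\ne j$. We then say that $g$ is one step before $e$. The reversal of $e$ is $\bar e$. Expectations of edge quantities refer to the limit seen from a uniformly random directed edge. Limit laws satisfy the mass transport identity $\E\sum_{g\to e}\phi(g,e)=\E\sum_{e\to g}\phi(e,g)$. We also use the standard fact that $\sup_kZ_k/c^k$ has all moments, where $Z_k$ is the size of generation $k$ of the tree.

A field is a vector $h\in\mathbb R^q$ with zero sum, with norm $|h|=\max h-\min h$. Let $F(h)$ be the centered version of $b\mapsto\log\sum_a\psi_\beta(a,b)e^{h_a}$. For $\beta\le\bar\beta$, the map $F$ has bounded second derivatives and satisfies
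\[
F(0)=0,\qquad F'(0)=-\theta,\qquad |F|\le\beta,\qquad |F(h)-F(h')|\le\tau|h-h'| .
\]
The last bound is Birkhoff's contraction theorem \cite{B} for a kernel of projective diameter $2\beta$. The BP equations are
\begin{equation}\label{eq:BP}
u_e=F\Big(\sum_{g\to e}u_g\Big).
\end{equation}

Let $\sP$ be a limit law with $\err_\beta(\sP)=0$. Compute the message on $e$ by fixing the colors $s$ at distance $R$ behind $e$. As $R\to\infty$ it converges almost surely, by backward martingale convergence applied to the law of the two colors on $e$. The limits $u_e$ solve \eqref{eq:BP}, and they determine the law of $s$ given its tail $\sigma$-field. In particular, the conditional law of $s_i$ is proportional to $\exp\sum_ku_{k\to i}$, and $u\equiv0$ implies $\sP=\sP_\beta$. The messages are limits of functions of finite neighborhoods, so the tree labeled by them is again a limit law.

We also need the familiar fact that non-reconstruction is exponentially fast below the Kesten--Stigum bound (compare Ref.~\cite{Sly}).

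\begin{lemma}\label{l:decay}
Let $\beta\le\bar\beta$. Under $\sP_\beta$, the field $h^{(R)}$ induced at the root by the colors at depth $R$ satisfies $\E\min(1,|h^{(R)}|)\le C\rho^R$.
\end{lemma}

\begin{proof}
Let $\mu_R$ be the conditional law of the root color. Put $x_R=\E(q\mu_R(1)-1)^2$ and $y=c\theta^2x_R$. Let $\E_0$ refer to a Poisson$(c)$ number of independent subtrees with their observations, with posteriors $\mu^j_R$. The likelihood ratio of root color $b$ is
\[
L_b=\prod_j\big[1-\theta(q\mu_R^j(b)-1)\big].
\]
If $\bar L$ and $V$ are the mean and variance of $L_b$ over $b$, then $x_{R+1}=\E_0[V/\bar L]$.

The Poisson formula gives $\E_0L_b^2=e^y$, and $\E_0L_aL_b=e^{-y/(q-1)}$ for $a\neq b$. So $\E_0V\le y+Cy^2$ and $\E_0(\bar L-1)^2\le Cy^2$. Split according to whether $\bar L\ge1-\zeta$, and use $V\le q\bar L^2$ on the complement. For $0<\zeta\le1/2$ this gives
\[
x_{R+1}\le\frac y{1-\zeta}+\frac{Cy^2}{\zeta^2}.
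\]
Since $x_R\to0$ and $c\theta^2<\rho^2$, we get $x_R\le C\rho^{2R}$, which implies the claim.
\end{proof}

The last recursion holds whenever $c\theta^2\le1$, with $C$ depending only on $q$. It therefore gives non-reconstruction when $c\theta^2$ is below a constant depending on $q$. This shows that $\cSA<\infty$.

\section{Isolation of the paramagnet}\label{app:iso}

We first show that a BP fixed point cannot concentrate on a small set of edges. A small fixed point can then be rescaled to a solution of the linearized equations, which we exclude by a Gaussian entropy bound.

\subsection{Fixed points do not localize}

\begin{lemma}\label{l:holder}
There are $C,\gamma>0$ such that every limit law carrying a solution of \eqref{eq:BP}, at any $\beta\le\bar\beta$, satisfies
\[
\E|u_e|^{2+\gamma}\le C\alpha^{2+\gamma},\qquad\text{where }\alpha^2=\E|u_e|^2 .
\]
\end{lemma}

\begin{proof}
Let $f(x)=\max\{|F(h)|:|h|\le x,\ \beta\le\bar\beta\}$. This function is nondecreasing and $\tau$-Lipschitz, and $f(x)\le\min(\bar\beta,\bar\theta x+Cx^2)$. Realize the limit law on a typical sequence, with $a_e=|u_e|\le\bar\beta$. On all but $o(N)$ edges we have, up to an error $o(1)$,
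\begin{equation}\label{eq:sub}
a_e\le f\Big(\sum_{g\to e}a_g\Big).
\end{equation}

Fix a large integer $L$, and put $K=\rho^{-L/4}$ and $m=18L$. Call a vertex \emph{bad} if one of the following holds:
\begin{itemize}
\item for some $k\le2L$, more than $Kc^k$ non-backtracking walks of length $k$ start from it;
\item it lies on a cycle of length at most $m$;
\item it is the tail of one of the $o(N)$ exceptional edges.
\end{itemize}
A directed edge is \emph{regular} if no bad vertex lies within distance $2L$ of its tail. By mass transport and Cauchy--Schwarz, the limiting fraction of irregular edges is at most $C_nc^{2L}K^{-n}$ for every $n$. We omit the $o(1)$ errors in \eqref{eq:sub}, which contribute $o(N)$ to the sums below.

Let $S$ be a set of regular edges containing at most a fraction $e^{-AL}$ of all directed edges, where $A$ is a large constant. We claim that, for large $L$,
\begin{equation}\label{eq:small}
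\sum_{e\in S}a_e^2\le\rho^{L/5}\sum_ea_e^2+o(N).
\end{equation}

\emph{Step 1: reduction to a forest.} Let $G_S$ be the graph induced by the vertices within distance $2L$ of the tails of $S$. For large $A$ it has at most $e^{-C_0m}N$ vertices, and it has no cycle of length at most $m$.

Every nonempty subgraph of $G_S$ with minimum degree at least $2$ contains a path of $m$ consecutive vertices of degree $2$. Suppose not, and suppress all vertices of degree $2$. This leaves a multigraph with $n'$ vertices and $e'\ge3n'/2$ edges. The subgraph has at most $me'$ vertices, and its number of edges exceeds its number of vertices by $e'-n'\ge e'/3$. This contradicts (T2).

We can therefore dismantle $G_S$ by repeatedly deleting a vertex of degree at most $1$ or such a path. From each deleted path, put edge number $6L$ in a set $E_1$ and edge number $12L$ in a set $E_2$. Reversing the deletions shows inductively that each of the two sets meets every cycle, and that their distance in $G_S$ exceeds $4L$.

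For each $e\in S$, the ball of radius $2L$ around its tail thus lies in one of the two forests $G_S\setminus E_1$ and $G_S\setminus E_2$. Treat the two corresponding parts of $S$ separately. Root each tree of the forest, and call a directed edge \emph{up} if it points toward the root and \emph{down} otherwise. In the forest, all predecessors of an up edge are up, and a down edge has at most one down predecessor.

\emph{Step 2: up edges.} Let $\mathcal U$ be the set of up edges lying between $0$ and $L$ steps before an edge of $S$. Fix $g\in\mathcal U$ and call the edges $L$ steps before $g$ its sources. For an edge $g'$ lying $L-j$ steps before $g$, let $\ell_{g'}$ be $\bar\theta^j$ times the sum of $a$ over the sources leading to $g'$. Let $M_{g'}$ be the sum of $a^2$ over the same sources. Cauchy--Schwarz gives $\ell_{g'}^2\le K(c\bar\theta^2)^jM_{g'}$.

The excess $z_{g'}=(a_{g'}-\ell_{g'})_+$ vanishes at the sources. Since $f(x+y)\le\bar\theta x+Cx^2+\tau y$, it satisfies
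\[
z_{g'}\le\tau\sum_{g''\to g'}z_{g''}+C\ell_{g'}^2 .
\]
Hence $z_g\le CK\sum_j\tau^{L-j}(c\bar\theta^2)^jM_g\le CK\rho^LM_g$. As $z_g\le\bar\beta$, we get $a_g^2\le2\ell_g^2+2\bar\beta z_g\le CK\rho^LM_g$. Distinct up edges have disjoint sets of sources, so
\begin{equation}\label{eq:up}
\sum_{g\in\mathcal U}a_g^2\le CK\rho^L\sum_ea_e^2 .
\end{equation}

\emph{Step 3: down edges.} The iterates of $f$ satisfy $f^{\circ j}\le\bar\beta\tau^{j-1}$. Combining this with $f(x)\le x(\bar\theta+Cx)$ gives $f^{\circ k}(x)\le C\bar\theta^kx$. Fix $k$ such that $f^{\circ k}(x)\le\theta_1^kx$ for all $x\geq0$.

For a down edge $e_0\in S$, let $e_1,e_2,\dots$ be its successive down predecessors, and set $a_{e_j}=0$ once the chain ends. Let $I_j$ be the sum of $a$ over the up predecessors of $e_j$. Then $a_{e_j}\le f(a_{e_{j+1}})+I_j$. Iterating in blocks of $k$ steps gives
\[
a_{e_0}\le C\sum_{j<L}\theta_1^jI_j+C\theta_1^La_{e_L}.
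\]
Now square and sum over $e_0$. Each $I_j$ has at most $Kc$ terms, and each edge involved is $j$ steps before at most $Kc^j$ others. Since $c\theta_1^2<\rho$, the result is at most
\[
CLK^2\sum_{g\in\mathcal U}a_g^2+CK\rho^L\sum_ea_e^2 .
\]
Together with \eqref{eq:up} and $K^3\rho^L=\rho^{L/4}$, this proves \eqref{eq:small}.

\emph{Step 4: iteration over scales.} Let $a^*$ be the decreasing rearrangement of $|u_e|$ on $[0,1]$ under the limit law, and put $\phi(x)=\int_0^x(a^*)^2$. For large $L$ the fraction of irregular edges is below $e^{-2AL}$. So \eqref{eq:small} gives
\[
\phi(e^{-AL})\le\rho^{L/5}\alpha^2+\phi(e^{-2AL}).
\]
Apply this with $L,2L,4L,\dots$ and use $\phi(0+)=0$. We obtain $\phi(x)\le Cx^\gamma\alpha^2$ for some $\gamma\in(0,1)$, with constants independent of the limit law. Then $a^*(x)^2\le Cx^{\gamma-1}\alpha^2$. The lemma follows because $(1-\gamma)(1+\gamma/2)<1$.
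\end{proof}

\subsection{A Bethe Hessian with local weights}

For edge weights $|\theta_e|\le\theta_1$, define the Bethe Hessian \cite{SKZ} by
\begin{equation}\label{eq:BH}
\langle y,\sB y\rangle=\sum_iy_i^2+\sum_{e=ij}\frac{\theta_e^2(y_i^2+y_j^2)+2\theta_ey_iy_j}{1-\theta_e^2}.
\end{equation}
Because the degrees fluctuate, we need its positivity for weights that depend on the neighborhood of the edge.

Mark each edge independently with probability $p_0=1/(2c)$. The marked graph is subcritical. Fix integers $k\ge0$ and $M\ge1$. For a marked edge $e$, count the non-backtracking continuations of length $k$ that use only marked edges, summed over the two orientations of $e$. Let $\hat n_e$ be the minimum of this count and $M$. For unmarked edges set $\hat n_e=0$. Take
\[
\theta_e=\theta+\eta\,\hat n_e,\qquad 0<\theta<\theta_1,\qquad |\eta|M<\theta_1-\theta .
\]
For a limit law with real vertex labels $x$, and marks drawn independently of it, the form \eqref{eq:BH} per vertex is
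\[
\mathcal B_\eta(x)=\E\Big[x_o^2+\sum_{j\sim o}\frac{\theta_{oj}^2x_o^2+\theta_{oj}x_ox_j}{1-\theta_{oj}^2}\Big].
\]

\begin{lemma}\label{l:gauss}
Let $d_o$ be the degree of the root. If $\E[(1+d_o)x_o^2]<\infty$ and $\E[x_o\mid s_o^*]=0$, then $\mathcal B_\eta(x)\ge0$.
\end{lemma}

Entropy inequalities were used to constrain eigenvectors of random regular graphs by Backhausz and Szegedy \cite{BS}. We construct a Gaussian field that saturates such an inequality, and then shift it by a multiple of $x$.

\begin{proof}
By truncation, recentering and continuity, we may assume that $x$ is bounded and that $\theta,\eta$ are rational. Realize $x$ by uniformly bounded labels on a typical sequence.

\emph{Step 1: an entropy inequality.} Let $\mathsf g$ be the standard normal density, and let
\[
\mathsf m_t(y,y')=(1-t^2)^{-1/2}\exp\Big(-\frac{t^2(y^2+y'^2)+2tyy'}{2(1-t^2)}\Big).
\]
This is the density of two standard normals with correlation $-t$, relative to independent ones. Let $\mathsf p(y)=\prod_i\mathsf g(y_i)\prod_{e=ij}\mathsf m_{\theta_e}(y_i,y_j)$, where $e$ runs over the tree components of the marked graph. It is a probability density determined by the marked graph. On average only $o(N)$ marked edges are omitted.

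For an integer $b$, let $\mathsf k$ be $\log\mathsf m_\theta$ clipped to $[-b,b]$, and set
\[
\Theta(y)=\sum_{ij\in E\text{ unmarked}}\mathsf k(y_i,y_j)-\frac{(1-p_0)c}N\sum_{i<j}\omega(s_i^*,s_j^*)\big(e^{\mathsf k(y_i,y_j)}-1\big).
\]
Given $s^*$ and the marked graph, the remaining pairs are edges independently, with probabilities $(1-p_0)c\omega/N+O(N^{-2})$. Using $1+t\le e^t$, the mean of $\int e^\Theta\mathsf p$ over instances and marks is $O(1)$. By Markov's inequality, the instance satisfies
\begin{equation}\label{eq:T4}
\E_{\rm marks}\int e^{\Theta(y)}\mathsf p(y)\,dy\le N
\end{equation}
with probability $1-o(1)$. These events, for rational $\theta,\eta$ and integers $k,M,b$, form the list (T4).

Let $Y$ be any random vector whose law may depend on the instance and the marks, and let $\mathsf h(Y)$ be its conditional differential entropy. The Gibbs variational principle and Jensen's inequality give
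\begin{equation}\label{eq:DV}
\E\big[\mathsf h(Y)+\log\mathsf p(Y)+\Theta(Y)\big]\le\log N .
\end{equation}

\emph{Step 2: a Gaussian field.} For $t\in[0,1]$, let $\sB_t$ be the matrix \eqref{eq:BH} with weights $t_e=t\theta_e$ on edges whose endpoints both have degree at most $\Delta$, and $t_e=0$ on the others. For $0<\zeta<1$ put $\Sigma_t=(\sB_t\vee\zeta)^{-1}$, defined by functional calculus. Since $\|\sB_t\|\le C\Delta$, polynomial approximation shows that the diagonal and edge entries of $\Sigma_t$ converge locally to those of the same operator on the tree.

On the tree $\sB_t\succeq0$, because on finite subtrees \eqref{eq:BH} is the precision form of a Gaussian Markov field. Let $\chi_i(j)$ be the product of the numbers $-t_e$ along the path from $i$ to $j$. Then $\chi_i\in\ell^2$ almost surely, as $c\theta_1^2<1$, and direct substitution gives $\sB_t\chi_i=\delta_i$. Hence
\[
\Sigma_t(i,j)=\langle\chi_i,\sB_t^2(\sB_t\vee\zeta)^{-1}\chi_j\rangle\longrightarrow\chi_i(j)\qquad(\zeta\to0),
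\]
and these entries are bounded by $1$.

Now let $\ell(z)=\log(z\vee\zeta)+z/(z\vee\zeta)-1$, so that $\ell'(z)=1/(z\vee\zeta)$. Then
\[
-\log\det\Sigma_1+\mathrm{tr}(\sB_1\Sigma_1)-N=\mathrm{tr}\,\ell(\sB_1)=\int_0^1\mathrm{tr}(\dot\sB_t\Sigma_t)\,dt .
\]
Insert the limiting entries $\Sigma_t(i,i)=1$ and $\Sigma_t(i,j)=-t_e$. They give $\mathrm{tr}(\sB_1\Sigma_1)=N$, and each edge contributes $-\frac d{dt}\log(1-t_e^2)$ to the integrand.

Take the limits $N\to\infty$, $\zeta\to0$ and $\Delta\to\infty$, in this order. The field $z\sim\mathcal N(0,\Sigma_1)$ then has unit variances and edge correlations $-\theta_e$, and
\[
\frac1N\,\E\Big[\log\det\Sigma_1-\sum_e\log(1-\theta_e^2)\Big]\to0 .
\]
Moreover $\sum_{i,j}\Sigma_1(i,j)^2\le N/\zeta^2$, so the values of $z$ at two uniformly random vertices are asymptotically independent.

\emph{Step 3: the shift.} Insert $Y=z+ax$ in \eqref{eq:DV}, with $a>0$, and divide by $N$. Take the limits above and then let $b\to\infty$, using dominated convergence. The entropy cancels the parts of the vertex and edge terms that do not depend on $a$. What remains of these terms is $-a^2\mathcal B_\eta(x)/2$.

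For independent standard normals $Z,Z'$ we have $\E\,\mathsf m_\theta(Z+v,Z'+v')=e^{-\theta vv'}$. With primes denoting an independent copy of the root, we conclude that
\[
-\frac{a^2}2\mathcal B_\eta(x)\le\frac{(1-p_0)c}2\,\E\Big[\omega(s_o^*,s_o^{*\prime})\big(e^{-\theta a^2x_ox_o'}-1\big)\Big].
\]
The right side is $O(a^4)$ because $\E[x_o\mid s_o^*]=0$. Letting $a\to0$ proves the lemma.
\end{proof}

\subsection{The linearized equations}

\begin{lemma}\label{l:lin}
Let $0\le\theta\le\bar\theta$. Suppose that a limit law carries real messages with $\E|m_e|^{2+\gamma}<\infty$ and
\begin{equation}\label{eq:lin}
m_e=-\theta\sum_{g\to e}m_g .
\end{equation}
Put $x_i=\sum_km_{k\to i}$. If $\E[x_o\mid s_o^*]=0$, then $m\equiv0$.
\end{lemma}

\begin{proof}
We may assume $\theta>0$. H\"older's inequality shows that Lemma~\ref{l:gauss} applies to $x$, and it justifies all the expectations below.

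With $h_{i\to j}=-m_{i\to j}/\theta$ we have $x_i=h_{i\to j}-\theta h_{j\to i}$, and therefore $x_i+\theta x_j=(1-\theta^2)h_{i\to j}$. At $\eta=0$ this gives
\[
(\sB x)_i=x_i+\theta\sum_jh_{j\to i}=0 .
\]
So the nonnegative function $\eta\mapsto\mathcal B_\eta(x)$ vanishes at $\eta=0$, and its derivative vanishes there too.

The derivative of an edge term of \eqref{eq:BH} with respect to its weight is
\[
\frac{2(x_i+\theta x_j)(x_j+\theta x_i)}{(1-\theta^2)^2}=\frac{2P_e}{\theta^2},\qquad\text{where }P_e=m_em_{\bar e}.
\]
Thus $\E[\hat n_eP_e]=0$. Let $M\to\infty$ and average over the marks. Since $P_e=P_{\bar e}$, we obtain $\E[n_k(e)P_e]=0$ for all $k\ge0$, where $n_k(e)$ is the number of edges $k$ steps after $e$.

The weight $v_e=\sum_k\theta^{2k}n_k(e)$ has all moments, because $c\theta^2<1$. It satisfies
\[
v_e=1+\theta^2\sum_{e\to g}v_g,\qquad \E[v_eP_e]=\E P_e=0 .
\]
For edges $g$ entering $i$ we have $P_g=-\theta m_g(x_i-m_g)$. Expanding \eqref{eq:lin} then gives
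\[
m_e^2-\theta P_e=\sum_{g\to e}\big(\theta^2m_g^2-\theta P_g\big).
\]
Multiply by $v_e$, take expectations and use mass transport. The terms containing $P$ vanish, leaving $\E[v_em_e^2]=\E[(v_e-1)m_e^2]$. Hence $\E m_e^2=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:iso}]
Suppose the proposition fails. Then there are $\beta_n\to\beta\le\bar\beta$ and limit laws $\sP_n\ne\sP_{\beta_n}$ with $\err_{\beta_n}(\sP_n)=0$ and $\sP_n\to\sP_\beta$. Moreover, either $\beta<\bKS$ or $Q(\sP_n)=0$ for all $n$. Let $u^n$ be the messages of $\sP_n$, and put $x_i^n=\sum_ku^n_{k\to i}$ and $\alpha_n^2=\E|u_e^n|^2>0$.

We first show that $\alpha_n\to0$. By Jensen's inequality, the mean square bias of $s_o$ given the tail is at most its mean square bias given the colors at depth $R$. The latter converges as $n\to\infty$ to its value under $\sP_\beta$, which is small for large $R$ by non-reconstruction. So $x_o^n\to0$ in probability. The contraction of $F$ gives $|u^n_{i\to j}|\le(|x^n_i|+|x^n_j|)/(1-\tau)$. As messages are bounded, $\alpha_n\to0$.

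By Lemma~\ref{l:holder}, $u^n/\alpha_n$ is bounded in $L^{2+\gamma}$. A subsequence therefore converges to a limit law carrying a nonzero solution of \eqref{eq:lin} in $L^{2+\gamma}$. Let $m$ be a nonzero coordinate of it. To contradict Lemma~\ref{l:lin}, it remains to check that $\E[x_o\mid s_o^*]=0$.

Let $\varphi:[q]\to\mathbb R$ be constant or of mean zero, and put $\mu=c$ or $\mu=c\lambda$ respectively. Let $M_k(e)$ be the sum of $\varphi(s^*)$ over the heads of the edges $k$ steps after $e$. By \eqref{eq:lin} and mass transport,
\[
A:=c^{-1}\E[x_o\varphi(s_o^*)]=(-\theta)^k\,\E[m_eM_k(e)]\qquad\text{for all }k\ge0 .
\]
The branching property gives $\E(M_{k+1}-\mu M_k)^2\le Cc^k$. Hence
\[
|(1+\theta\mu)A|=\theta^{k+1}\big|\E[m_e(M_{k+1}-\mu M_k)]\big|\le C(\sqrt c\,\theta)^k\to0 .
\]
Thus $A=0$, unless $\varphi$ has mean zero and $\beta=\bKS$.

In that last case $Q(\sP_n)=0$, so $s_o$ and $s_o^*$ are independent under $\sP_n$. The conditional probability of $s_o=b$ is $(1+x_o^n(b))/q+O(|x_o^n|^2)$. Lemma~\ref{l:holder} and H\"older's inequality give $\E|x_o^n|^2\le C\alpha_n^2$. Therefore $\E[\varphi(s_o^*)x_o^n(b)]=O(\alpha_n^2)$. Dividing by $\alpha_n$ and passing to the limit again gives $A=0$.
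\end{proof}

\section{Instability below the Kesten--Stigum temperature}\label{app:inst}

We prove Proposition~\ref{p:inst}. Take $\bKS<\beta<\bar\beta<\beta_d$. All expectations are under $\sP_\beta$, and $\E_{\mathcal T}$ denotes expectation given the tree. Fix $\varphi:[q]\to\mathbb R$ with mean $0$ and variance $1$. Put $\mu=c\lambda$. Since $\theta(\bKS)=-1/\mu$, Eq.~\eqref{eq:KS} gives $\mu^2>c$.

Let $\tilde\sB=(1-\theta^2)\sB$, with all weights equal to $\theta$, and set
\[
g_i=(\tilde\sB\varphi(s))_i=\big(1+(d_i-1)\theta^2\big)\varphi(s_i)+\theta\sum_{j\sim i}\varphi(s_j).
\]
From $\E_{\mathcal T}[\varphi(s_i)\mid s_j]=(-\theta)^{\dist(i,j)}\varphi(s_j)$ one checks that
\begin{equation}\label{eq:g}
\E_{\mathcal T}[g_i\mid s_j]=0\quad(j\ne i),\qquad \E_{\mathcal T}[g_ig_j]=(1-\theta^2)\tilde\sB_{ij}.
\end{equation}

\subsection{A negative direction}

Test vectors built from the planted colors have been used for the Bethe Hessian in Refs.~\cite{MRW,DM,HHMRS}. We take the Kesten--Stigum martingale
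\[
U_i=\mu^{-k}\sum_{\dist(i,j)=k}\varphi(s_j^*).
\]
As $k\to\infty$ it converges in $L^2$, and the second moment $V$ of the limit solves $V=1+cV/\mu^2$.

Seen from an edge $ij$, the pair $(U_i,U_j)$ converges to $(M+M'/\mu,\,M'+M/\mu)$. Here $M$ and $M'$ are the limits in the two subtrees, with $\E M^2=\E M'^2=V$ and $\E MM'=\lambda$. Therefore
\begin{align*}
\E[U_o(\tilde\sB U)_o]\longrightarrow{}&(1-\theta^2)V+c\theta^2\Big[V(1+\mu^{-2})+\frac{2\lambda}\mu\Big]+c\theta\Big[\frac{2V}\mu+\lambda(1+\mu^{-2})\Big]\\
={}&(1+\mu\theta)\Big(V+\theta\,\frac{cV+1}\mu\Big).
\end{align*}
The first factor is negative for $\beta>\bKS$. The second equals $1-\mu^{-2}>0$ at $\bKS$. So for $\beta$ slightly above $\bKS$ we can fix $k$ such that, by \eqref{eq:g} and the independence of $s$ and $s^*$,
\begin{equation}\label{eq:neg}
\E\sum_vU_oU_v\,g_og_v<0 .
\end{equation}

\subsection{Removing the conditional mean}

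Let $R\ge\max(k,2)$ and $r_i=\Pi_Rg_i$. We show that \eqref{eq:neg} survives the replacement of $g$ by $g-r$ when $R$ is large. Constants may depend on $\beta$ and $k$, but not on $R$ or on the distance $\ell$ below.

Summing over vertices $v$ at distance $\ell$ from $o$ amounts to multiplying by $c^\ell$ and working on a path $o=v_0,\dots,v_\ell=v$ with independent Poisson trees attached to its vertices. Block $j$ consists of $v_j$ and its attached trees. For $j\le\min(\ell,R)$, let $r^{[j]}$ be the conditional mean of $g_o$ given the tree and those colors at distance $R$ from $o$ that lie in blocks $0,\dots,j$. Put $r^{[-1]}=0$ and $\Delta_j=r^{[j]}-r^{[j-1]}$, so that $r_o=\sum_j\Delta_j$. We claim that
\begin{equation}\label{eq:incr}
|\Delta_j|\le\theta^jY_o,\qquad\text{where }\|Y_o\|_4\le C\rho^{R/8}.
\end{equation}

To prove this, for $j<R$ let $y_j=\min(1,\sum|h|)$. The sum runs over the cavity fields that the colors at distance $R$ from $o$ induce on the neighbors of $v_j$ off the path, with $|h|=\infty$ for a neighbor whose color is revealed. Set $y_R=1$ if $\ell\ge R$. The $y_j$ are independent, since norms of fields are invariant under permutations of the colors. Lemma~\ref{l:decay} gives $\E y_j\le C\rho^{R-j}$. Consequently $\sum_jy_j$ has exponential moments of every order, bounded uniformly in $R$.

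Put $\bar y_j=\sum_{i\ge j}\tau^{i-j}y_i$. Whichever blocks are revealed, the contraction of $F$ shows that the cavity field $h_j$ at $v_j$ toward $o$ satisfies $\min(1,|h_j|)\le C\bar y_j$. Between two such fields, the Lipschitz constant of $F$ is at most $\theta+C\bar y_j\le\theta e^{C'\bar y_j}$. Revealing block $j\ge2$ therefore changes $h_1$ by at most $C\theta^je^{C\sum_iy_i}$.

Now $r^{[j]}=\Psi$, where $\Psi$ is the mean of $g_o$ on the star around $o$, tilted by the cavity fields of the neighbors of $o$. Its derivative in $h_1$ is a tilted covariance of $g_o$ with a function of $s_{v_1}$. By \eqref{eq:g}, both $\Psi$ and this derivative vanish at zero field. The tilt changes the law in total variation by at most $C\bar y_0$, and $|g_o|\le C(1+d_o)$. So both are bounded by $C(1+d_o)\bar y_0$.

Use the bound on $\Psi$ for $j\le1$ and the bound on its derivative for $j\ge2$. This gives the first part of \eqref{eq:incr} with
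\[
Y_o=C(1+d_o)\,\bar y_0\,e^{C\sum_iy_i}.
\]
The variable $\bar y_0$ is bounded and has mean at most $C\rho^R$. H\"older's inequality gives the second part.

Decompose $r_v=\sum_{j'}\Delta'_{j'}$ in the same way from the other end of the path. Given the tree, $\Delta_j$ and $\Delta'_{j'}$ are centered. They depend on blocks up to $j$ and on blocks from $\ell-j'$ onward, respectively. By the Markov property along the path, their correlation coefficient is at most $\theta^{\ell-j-j'}$ in absolute value. This bound is trivially true when the exponent is not positive. Therefore
\[
|\E_{\mathcal T}[r_or_v]|\le(R+1)^2\,\theta^\ell\,\big(\E_{\mathcal T}Y_o^2\ \E_{\mathcal T}Y_v^2\big)^{1/2}.
\]
Since $g_v$ depends only on the last two blocks, the same bound holds for $\E_{\mathcal T}[r_og_v]$ with $Y_v$ replaced by $C(1+d_v)$. The term $\E_{\mathcal T}[g_or_v]$ is symmetric.

Finally, $|\E_{\mathcal T}[U_oU_v]|$ is at most $C|\lambda|^\ell$ times the product of the sizes of the balls of radius $k$ around $o$ and $v$. H\"older's inequality now yields
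\[
\Big|\E\sum_{\dist(o,v)<2R}U_oU_v\big[(g_o-r_o)(g_v-r_v)-g_og_v\big]\Big|
\le CR^2\rho^{R/8}\sum_{\ell<2R}(c|\lambda|\theta)^\ell .
\]
This tends to zero as $R\to\infty$ if $(c|\lambda|\theta)^{16}\rho<1$, which holds for $\beta$ close enough to $\bKS$.

Fix $R$ so large that the error is smaller than the absolute value of \eqref{eq:neg}. Let $f_i$ be $U_ig_i$ times the indicator that all degrees within distance $R$ of $i$ are at most $\Delta$. By dominated convergence, $f$ satisfies Proposition~\ref{p:inst} for large $\Delta$. \qed

\end{document}
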